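# Audit Certificates: Accountable Reinforcement Learning for Every Estimable Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

High-stakes policies are rarely judged by their expected return alone. More often they are tried on a group of cases whose outcomes are scored together. We call any bounded score of $n$ independent episodes an *audit* of size $n$. For tabular episodic MDPs and an arbitrary audit, we give an algorithm that announces, before each episode, an interval containing the expected scores of both its own policy and the best policy. For all $\epsilon$ simultaneously, this interval is wider than $\epsilon$ in at most $\tilde O(SAH\,n^{5/2}/\epsilon^2)$ episodes. The audit need not be convex or monotone, and the bound has no lower-order term. We prove a matching lower bound for $S\ge n^{3/2}$, even for learners that issue no certificates. It follows that every objective that can be estimated from $n$ episodes can be optimized and certified in $\tilde O(SAH\,n^{5/2})$ episodes, and that the exponent $5/2$ is optimal.

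## 1 Introduction

Before a decision policy is trusted in medicine or finance, it is usually tried on a cohort and judged on the results as a whole. A reviewer may look at the worst outcomes, compare subgroups, or run a prescribed statistical test. An accountable reinforcement learning (RL) algorithm should be able to say in advance how its policy would fare in that review, and how much better another policy could do.

Dann, Li, Wei and Brunskill (2019) provided such guarantees for the expected return. Their algorithms issue a *policy certificate* before each episode, and their IPOC bounds limit how often it is wide. They left certificates for other properties of the reward distribution as future work. Sharp learning guarantees have since been obtained for particular risk measures, by arguments that use the form of each measure (Wang et al., 2023; Chen, 2026; Essakine and Vernade, 2026).

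We ask what is possible when the objective has no particular form. One requirement cannot be avoided: when there is only one policy, certifying it amounts to estimating its value. Is the ability to evaluate a fixed policy also enough to learn and certify the best one efficiently?

An obvious approach is to learn every transition distribution. Its cost is quadratic in the number of states $S$, whereas the cost for expected return is linear. The usual route to a linear bound relies on a Bellman equation, which general objectives do not have. We show that the linear bound holds nonetheless, and we determine the worst-case cost of passing from evaluation to control.

Our contributions are as follows.

1. We extend IPOC bounds to audits and give an algorithm with mistake bound $\tilde O(SAH\,n^{5/2}/\epsilon^2)$ for every audit of size $n$.
2. We prove that this bound is optimal up to logarithms when $S\ge n^{3/2}$. A fixed policy can be evaluated with $O(n/\epsilon^2)$ episodes, so control can cost $n^{3/2}$ times as much as evaluating $SAH$ separate policies.
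3. We deduce that every estimable objective can be learned and certified at a cost linear in $SAH$.

## 2 Setting and Notation

**Tabular MDPs.** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state. Dynamics may depend on the time step. Each triple $x=(s,a,h)$ has an unknown joint distribution $P_x$ of reward and successor state. We write $D=SAH$.

**Outcomes.** The objective sees an episode through a record in a finite set $\mathcal Y$ of size $m$. The initial record $y_1$ is fixed, and $y_{h+1}$ is a known function of $(h,y_h,s_h,a_h,r_h,s_{h+1})$. The *outcome* is $Y=y_{H+1}$. Examples are the final state and the sum or minimum of discretized rewards. Our bounds are polylogarithmic in $m$, so even an entire discretized trajectory can be recorded at a cost polynomial in $H$.

**Policies.** Policies may be randomized and history-dependent, with fresh randomness in every episode. We write $F^\pi$ for the law of $Y$ under $\pi$. The pairs $z=(s,y)$ form a finite MDP, so every achievable law is achieved by a randomized policy that is Markov in $z$ (Puterman, 1994, Theorem 5.5.1).

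**Additional notation.** Distributions act as operators, as in $F\phi=\mathbb E_{Y\sim F}\phi(Y)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides logarithms.

## 3 IPOC Bounds for Audits

**Definition 1 (Audits).** An audit of size $n$ is a known function $g:\mathcal Y^n\to[0,1]$. Its score is
$$\Phi(F)=\mathbb E\,g(Y_1,\dots,Y_n),\qquad Y_1,\dots,Y_n\ \text{i.i.d. from }F.$$
We set $\rho(\pi)=\Phi(F^\pi)$ and $\rho^\star=\max_\pi\rho(\pi)$.

A coupling shows that
$$|\Phi(F)-\Phi(G)|\le n\,\mathrm{TV}(F,G).\tag{1}$$

**Definition 2 (Mistake IPOC bounds for audits).** Before episode $k$, the algorithm announces its policy $\pi_k$ and an interval $\mathcal I_k$. It has mistake IPOC bound $B$ if, with probability at least $1-\delta$:

1. every $\mathcal I_k$ contains both $\rho(\pi_k)$ and $\rho^\star$;
2. for every $\epsilon\in(0,1)$, at most $B(\epsilon,\delta)$ episodes have $|\mathcal I_k|>\epsilon$.

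In the terminology of Dann et al. (2019), $\mathcal I_k$ is the return certificate and its length is the optimality certificate.

### 3.1 Relation to Existing Objectives

Up to rescaling, audits include:

- expected return and expected utility ($n=1$);
- mean–variance and Gini criteria ($n=2$);
- best-of-$n$ and majority-vote scores;
- the expected empirical quantile or CVaR of a cohort;
- the finite-trials objectives of Mutti et al. (2023);
- the probability of passing any prescribed test on $n$ cases.

Although audits are nonlinear, each is controlled by a finite family of linear statistics. Write
$$v_\phi(F,G)=F\phi^2+G\phi^2+1/n.$$

**Proposition 1.** Every audit of size $n$ has a set $\mathcal T$ of at most $m^{2n}$ *tests* $\phi:\mathcal Y\to[-1,1]$ with the following property. If $r\ge0$ and
$$(F-G)\phi\le r\sqrt{v_\phi(F,G)}\qquad\text{for all }\phi\in\mathcal T,$$
then $\Phi(F)-\Phi(G)\le5r\sqrt n$.

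The proof is in Appendix A.

## 4 An Algorithm with Audit Certificates

### 4.1 Upper Bound

The algorithm first chooses an optimistic *target law* for the outcome. It then looks for a policy with approximately that law by simulating episodes on stored transitions. We call these simulated episodes *rehearsals*. Finally it deploys the average of the rehearsed policies, which replenishes the transitions it used.

It runs in epochs with rehearsal budgets $T=4,16,64,\dots$. For large absolute constants $c_1,c_2$, put
$$L=\lceil\ln(c_1DmnT^2/\delta)\rceil,\quad \Lambda=4nL,\quad C_T=c_2Dn^{5/2}L^5,\quad \beta_T=\sqrt{C_T/T}.$$

A *bet* is a pair $(\phi,\eta)$, where $\phi\in\mathcal T$ and the stake $\eta$ is a power of two in $[1/(8T),1/8]$. There are at most $e^{\Lambda-L}$ bets. Lemma 6 assigns to each distribution $p$ over bets a *ladder* $u_0\le\dots\le u_J$ of increasingly accurate sparse approximations to $\mathbb E_p[\eta\phi]$.

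---

**Algorithm 1: RAD (Rehearse And Deploy), one epoch**

Discard earlier data. Deal the real transitions observed at each $x$ alternately onto a *planning list* and a *rehearsal list*. Set all counters $U(x)$ to zero. Repeat the following *phase* until $T$ rehearsals have been run.

**1. Optimistic model.** Let $U_0$ be the current counters. Call $x$ *stocked* if $U_0(x)\ge2L$, and in that case give it level $\ell(x)=\lfloor\log_2U_0(x)\rfloor$. Let $\hat P_{x,\ell}$ be the empirical law of planning entries $2^\ell,\dots,2^{\ell+1}-1$.

The model $\tilde P_x$ ends the episode with a special outcome $\star$ with probability $b(x)=\min\{1,8\Lambda/2^{\ell(x)}\}$, and otherwise follows $\hat P_{x,\ell(x)}$. For unstocked $x$, set $b(x)=1$.

**2. Target.** Maximize $\Phi(F)$ over laws $F$ on $\mathcal Y$ for which some policy has an outcome law $\tilde G$ under $\tilde P$ satisfying
$$\tilde G(\star)+\eta\,\tilde G\phi\ \ge\ \eta F\phi-\eta^2F\phi^2\qquad\text{for all bets}.\tag{2}$$
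Here $\phi(\star)=0$.

**3. Rehearsals.** Give each bet wealth 1 and repeat:

- Let $p$ be proportional to wealth. Take a policy that is greedy for the optimal values under $\tilde P$ with terminal utility $u_J$, where $\star$ has utility 1.
- Simulate this policy. A visit to $x$ increments $U(x)$ and uses rehearsal entry number $U(x)$.
- If $x$ is unstocked, or $U(x)=2U_0(x)$ before the visit, then $x$ is *blocked*. The visit increments $U(x)$ but ends the rehearsal without an outcome.
- On outcome $y$, multiply each bet's wealth by $1+\xi_{\phi,\eta}(y)$, where
$$\xi_{\phi,\eta}(y)=\eta\big(F\phi-\phi(y)\big)-\eta^2\big(F\phi^2+\phi(y)^2+1/n\big).$$

Stop after the first blocked rehearsal, or when the epoch's budget is used up.

**4. Certificate.** Suppose the phase ran $N$ rehearsals. Let $\bar\pi$ be the uniform mixture of their policies. Let $\hat G$ be the empirical law of their outcomes, with an arbitrary value in place of a missing one. Set
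$$\mathcal I=\Big[\max\big\{0,\ \Phi(\hat G)-41\sqrt{n\Lambda/N}\big\},\ \Phi(F)\Big].$$

**5. Deployment.** If $|\mathcal I|\le\sqrt{n\beta_T}$, play $\bar\pi$ with certificate $\mathcal I$ for $36N$ episodes.

Otherwise *dilute* it. Let $(\pi',\mathcal I')$ be the pair from Step 4 with the narrowest interval in the previous epoch, and put $\alpha=\beta_T/n$. For $\lceil36N/\alpha\rceil$ episodes, play the mixture $(1-\alpha)\pi'+\alpha\bar\pi$. Its certificate is $\mathcal I'$ with the lower endpoint reduced by $\beta_T$.

---

The feasible set in Step 2 is compact. It is nonempty because moving the mass of $\star$ in any $\tilde G$ to a fixed outcome gives a feasible $F$. The first epoch never dilutes, since $\beta_4\ge1$.

**Theorem 1 (Mistake IPOC bound of RAD).** For every audit of size $n$, every tabular MDP and every $\delta\in(0,1)$, Algorithm 1 has mistake IPOC bound
$$O\!\left(\frac{SAH\,n^{5/2}}{\epsilon^2}\,\ln^6\frac{2SAHmn}{\epsilon\delta}\right).$$

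Integrating over $\epsilon$ bounds the regret and the total certificate width over $K$ episodes by $\tilde O(n^{5/4}\sqrt{SAHK})$. For fixed $n$, every audit therefore admits the minimax rate of expected return.

| Objective | Source | Guarantee |
|---|---|---|
| Expected return | Dann et al. (2019) | IPOC: $SAH/\epsilon^2+S^2A\,\mathrm{poly}(H)/\epsilon$ |
| Expected return | Zhang et al. (2024) | Regret: $\sqrt{SAHK}$ |
| $\mathrm{CVaR}_\tau$ | Chen (2026) | Regret: $\sqrt{SAHK/\tau}$ plus lower-order terms |
| Any audit | Theorem 1 | IPOC: $SAH\,n^{5/2}/\epsilon^2$ |
| Hardest audit, $S\ge n^{3/2}$ | Theorem 2 | PAC lower bound: $SAH\,n^{5/2}/\epsilon^2$ |

*Table 1. Bounds up to logarithms, for objectives scaled to $[0,1]$. Results for time-independent dynamics are converted by adding the time step to the state.*

The analysis in Appendix B rests on three ideas.

- **Optimism selects a law rather than a policy.** The policy that makes the target feasible in (2) may overfit the data. We use it only to show that the optimistic model has a good response to every mixture of bets. We then prove that optimal responses to sparse mixtures generalize.
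- **Deployment pays for rehearsal.** Every rehearsal entry is read at most once, so rehearsals are valid samples of policies that have not yet been played. Deploying their average collects more transitions than they consumed.
- **Sparse approximation explains the exponent.** Proposition 1 requires accuracy $\epsilon/\sqrt n$, which costs a factor $n$. The logarithm of the number of tests costs another $n$. Finally, approximating a mixture *from below* to within its standard deviation takes about $\sqrt n$ tests.

### 4.2 Lower Bound

All three factors are necessary.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. Let $S,n\ge C$, $A\ge2$, $H\ge2\lceil\log_2S\rceil+2$ and $\epsilon\le c/\ln n$. Then there is an audit of size $n$, with $m\le S$ and depending only on the last state and action of each episode, with this property. If an algorithm, on every MDP, plays policies that are more than $\epsilon$ suboptimal at most $R$ times with probability at least $7/8$, then
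$$R\ \ge\ c\,\frac{SAH\;n\min\{S,n^{3/2}\}}{\epsilon^2\ln^2n}.$$

The audit rewards a policy for guessing a sign that it has already seen. It also rejects any cohort in which the policy guesses differently on two cases of the same type. Collisions among $n$ episodes enforce consistency on about $n^{3/2}$ types. The value of an action then depends on an $\ell_1$ norm in that many dimensions, which must be determined to accuracy $\epsilon/\sqrt n$. Appendix C gives the proof.

The two theorems extend to objectives that are not themselves audits.

**Corollary 1.** Let $\Psi$ be any $[0,1]$-valued function of the outcome law. Suppose that a known estimator using $n$ samples has error at most $\epsilon$ with probability at least $2/3$, for every law. Then, with probability at least $1-\delta$, $\tilde O(SAH\,n^{5/2})$ episodes suffice to find a policy $\pi$ and an interval of length at most $3\epsilon$ containing both $\Psi(F^\pi)$ and $\sup_{\pi'}\Psi(F^{\pi'})$. The exponent $5/2$ cannot be reduced.

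## 5 Related Work

Besides the results in Table 1, risk-sensitive exploration has been studied for the entropic risk (Fei et al., 2020; Essakine and Vernade, 2026), weighted quantiles (Bastani et al., 2022) and Lipschitz risk measures with function approximation (Chen et al., 2024). These works concern a scalar return and assume a specific form or regularity of the objective. Audits allow unordered outcomes and arbitrary interactions between episodes.

Maximizing an audit resembles solving a dense constraint satisfaction problem, whose value can be estimated from a small sample of its variables (Alon et al., 2003). Theorem 1 is a sequential counterpart that also requires exploration.

Several of our tools come from earlier work.

- The union bound over sequences of sample sizes is the profile argument of Zhang et al. (2024).
- Feeding a learner from queues of stored samples appears in Joulani et al. (2013) and Mandel et al. (2016).
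- Matching statistics by best responses is the approachability method of Miryoosefi et al. (2019). Our weights are a Prod update with several learning rates (Koolen and van Erven, 2015).
- Bonuses inversely proportional to the visit count were used by Lee and Oh (2025).
- The ladders combine Maurey's empirical method (Pisier, 1981) with classical chaining by brackets.
- The lower bound uses the MDP layout of Domingues et al. (2021) and the moment-matching priors of Cai and Low (2011).

## 6 Conclusion and Future Work

Every objective that can be estimated for a fixed policy can be learned and certified in a tabular MDP at a cost linear in $SAH$. In the worst case, the sample size needed for estimation is raised to the power $5/2$.

These results are statistical. RAD maintains up to $m^{2n}$ tests, and maximizing an audit of size two in a known MDP already includes Max-Cut. Efficient algorithms will need structured audits. It also remains open whether time-independent dynamics, as assumed by Dann et al. (2019), allow the factor $H$ to be removed.

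## References

- Alon, Fernandez de la Vega, Kannan, Karpinski (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Audibert, Munos, Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Bastani, Ma, Shen, Xu (2022). Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Chen (2026). Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.
- Chen, Zhang, Wang, Huang (2024). Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159.
- Dann, Li, Wei, Brunskill (2019). Policy certificates: Towards accountable reinforcement learning. *ICML*.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
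- Essakine, Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
- Fei, Yang, Chen, Wang, Xie (2020). Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- Joulani, György, Szepesvári (2013). Online learning under delayed feedback. *ICML*.
- Koolen, van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- Lee, Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- Mandel, Liu, Brunskill, Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Miryoosefi, Brantley, Daumé, Dudík, Schapire (2019). Reinforcement learning with convex constraints. *NeurIPS*.
- Mutti, De Santi, De Bartolomeis, Restelli (2023). Convex reinforcement learning in finite trials. *JMLR*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
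- Puterman (1994). *Markov Decision Processes*. Wiley.
- Wang, Kallus, Sun (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.
- Zhang, Chen, Lee, Du (2024). Settling the sample complexity of online reinforcement learning. *COLT*.

# Appendices

## A Proofs of the Relationships Between Objectives

### A.1 Proof of Proposition 1

Symmetrizing $g$ does not change $\Phi$, so assume it is symmetric. For $\mathbf y\in\mathcal Y^{2n}$, let $\bar g(\mathbf y)$ be the average of $g$ over all $n$-element subsets of the coordinates. Then $\Phi(F)=\mathbb E_{F^{\otimes2n}}\bar g$. Let $\mathcal T$ consist of the functions
$$\phi_{\mathbf y}(y)=\bar g(y,y_2,\dots,y_{2n})-\bar g(y_1,y_2,\dots,y_{2n}).$$

We first bound their average second moment. Fix a law $Q$ and take the orthogonal Hoeffding decomposition $g=\sum_{I\subseteq[n]}g_{|I|}(y_I)$ under $Q^{\otimes n}$. The numbers $\nu_k=\binom nk\mathbb E g_k^2$ satisfy $\sum_{k\ge1}\nu_k=\operatorname{Var}g\le1/4$. Averaging over subsets gives
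$$\bar g=\sum_{k=0}^n\frac{\binom nk}{\binom{2n}k}\sum_{I\subseteq[2n],\,|I|=k}g_k(y_I).$$
The degree-$k$ part of $\bar g$ thus has variance $\nu_k\binom nk/\binom{2n}k\le2^{-k}\nu_k$. A fraction $k/(2n)$ of its terms involve the first coordinate. Hence
$$\mathbb E_{\mathbf y\sim Q^{\otimes2n}}\,Q\phi_{\mathbf y}^2\le2\sum_{k\ge1}\frac{k}{2n}\,2^{-k}\nu_k\le\frac1{8n}.\tag{3}$$

Now let $Q_t=tF+(1-t)G$ and $\tau=\min\{t,1-t\}$, and draw $\mathbf y$ from $Q_t^{\otimes2n}$. Since $F+G\le Q_t/\tau$, (3) gives $\mathbb E\,v_{\phi_{\mathbf y}}(F,G)\le5/(8n\tau)$. By the symmetry of $\bar g$, the hypothesis and Jensen's inequality,
$$\frac{d}{dt}\Phi(Q_t)=2n\,\mathbb E\,(F-G)\phi_{\mathbf y}\le2nr\sqrt{\frac5{8n\tau}}.$$
The integral of the right side over $t\in[0,1]$ is $2\sqrt5\,r\sqrt n$. ∎

### A.2 Proof of Corollary 1

For a threshold $t$, use the audit that indicates whether the estimate is at least $t$. Run RAD until a certificate has width at most $1/4$. By Theorem 1, this takes $\tilde O(Dn^{5/2})$ episodes.

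If the lower endpoint exceeds $1/3$, the certified policy has $\Psi\ge t-\epsilon$. Otherwise the upper endpoint is below $2/3$, so every policy has $\Psi<t+\epsilon$. Bisection on $t$ for $\lceil\log_2(1/\epsilon)\rceil$ steps, with $\delta$ divided among them, gives the policy and the interval.

For optimality, take Theorem 2 with $S=\lceil n^{3/2}\rceil$ and accuracy $c/\ln n$. Its audit score can be estimated to a third of that accuracy from $O(n\ln^2n)$ samples. A procedure that finds a near-optimal policy in $R$ episodes and then keeps playing it makes at most $R$ mistakes. Hence $R\gtrsim Dn^{5/2}$. ∎

## B Theoretical Analysis of Algorithm 1

We fix one epoch until Section B.4. We first collect the concentration events, then show that the certificates are valid, and finally bound their widths. Lemmas 6 and 7 are proved independently in Section B.5.

Put $\gamma_j=2^{-j}$. Let $\theta$ be a small absolute multiple of $1/L$, and let $\Gamma$ be a large absolute multiple of $n^{3/2}L^2$.

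For a ladder, let $V^j_h$ be the optimal value function under $\tilde P$ with terminal utility $u_j$ and utility 1 at $\star$. Define the increments
$$f^0=V^0,\qquad f^j=V^j-V^{j-1}\quad(j\ge1).$$
Lemma 6(b) implies $|f^j|\lesssim\gamma_j$. When $P$, $\hat P$ or $\tilde P$ is applied to a function of the next augmented state, the current triple and record are understood.

### B.1 Failure Event and Probabilistic Arguments

We use two standard facts. First, if $\lambda|X-\mathbb EX|\le1$, then
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\operatorname{Var}X}.\tag{4}$$
Second, let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of
$$\sum X_t\le2\sum\mu_t+L,\qquad\sum\mu_t\le2\sum X_t+2L\tag{5}$$
holds for all prefixes simultaneously with probability at least $1-e^{-L}$.

Generate all planning and rehearsal lists in advance as independent infinite i.i.d. sequences, which real visits reveal in order. The *ideal run* performs Steps 1–4 on these lists, whether or not the entries have been revealed. Lemma 2 will show that it agrees with the actual run.

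For the analysis, complete each blocked rehearsal with independent auxiliary transitions. Condition on all planning lists and all earlier rehearsals. Since no rehearsal entry is read twice, the completed outcome $Y_t$ of rehearsal $t$ has the true outcome law $G_t$ of its policy. Under the same conditioning, define:

- $w_t(x)$, the probability that rehearsal $t$ increments $U(x)$;
- $\chi_t$, the probability that it is blocked;
- $\kappa_t$, the mean of $\mathbb E_p\,\xi_{\phi,\eta}(Y_t)$, where $p$ is its distribution over bets.

For a phase, let $G^\circ$ be the empirical law of its completed outcomes and let $\bar G=\frac1N\sum_tG_t=F^{\bar\pi}$.

Finally, fix an optimal policy $\pi^\star$ that is Markov in $z$. For each bet, put
$$W_h(z)=\mathbb E^{\pi^\star}\big[\eta\phi(Y)-\eta^2\phi(Y)^2\mid z_h=z\big],\qquad\varphi(w)=w+w^2/2.$$

**Lemma 1 (Good event).** With probability at least $1-\delta/T$, all of the following hold.

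**(E1)** Both inequalities in (5) hold for the rehearsal visits to each triple, for the real visits to each triple, and for the indicators of blocked rehearsals.

**(E2)** For every triple, level $\ell\le\log_2T$, record and bet,
$$\hat P\varphi(W_{h+1})\ge\varphi(PW_{h+1})-4\Lambda/2^\ell.$$

**(E3)** In every phase, every bet satisfies
$$\eta(G^\circ-\bar G)\phi\le\eta^2\bar G\phi^2+\frac\Lambda N,\qquad\sum_t\ln\big(1+\xi_{\phi,\eta}(Y_t)\big)\le\Lambda+\sum_t\kappa_t.$$

**(E4)** There are numbers $Z(x,\ell)\ge0$ with $\sum_{x,\ell}Z(x,\ell)\lesssim DL^2$ such that, in every phase and for every stocked $x$, record, ladder and $j$,
$$|(\hat P-P)f^j_{h+1}|\le\frac\theta{\gamma_j}\operatorname{Var}_P(f^j_{h+1})+\frac{\Gamma+Z(x,\ell(x))}{\theta\,2^{\ell(x)}}.$$

*Proof.* We bound the failure probability of each event.

**(E1).** Apply (5) $O(D)$ times. For real visits, use the natural filtration of the actual interaction.

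**(E2).** Since $|W|\le9/64$, we have $\operatorname{Var}_P\varphi(W)\le2\operatorname{Var}_PW$. Also $P\varphi(W)=\varphi(PW)+\frac12\operatorname{Var}_PW$. By (4) with $\lambda=1/4$, each inequality fails with probability at most $e^{-\Lambda}$.

**(E3).** The first inequality follows from (4), Ville's maximal inequality and a union bound over bets. For the second, note that $|\xi|\le1/2$. A rehearsal multiplies the average wealth by a factor with conditional mean $1+\kappa_t\le e^{\kappa_t}$. By Ville's inequality, the average wealth stays below $\exp(L+\sum\kappa_t)$ except with probability $e^{-L}$. There are at most $e^{\Lambda-L}$ bets and at most $T$ phases.

**(E4).** A *profile* lists the level of every triple, with "unstocked" as the lowest value. Each coordinate can increase at most $I=\lfloor\log_2T\rfloor+1$ times. The profiles of an epoch therefore lie in one of at most $D^{DI}$ maximal increasing chains, each containing $DI+1$ profiles.

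Fix a chain. For each $(x,\ell)$, define
$$Z(x,\ell)=\max\left[\frac{\theta2^\ell}{\gamma_j}\Big(|(\hat P_{x,\ell}-P_x)f^j_{h+1}|-\frac\theta{\gamma_j}\operatorname{Var}_{P_x}f^j_{h+1}\Big)-\frac\Gamma{\gamma_j}\right]_+,$$
where the maximum is over profiles in the chain, records, ladders and $j$. Since $\gamma_j\le1$, these numbers satisfy the inequality in (E4).

The functions in this maximum depend only on planning data from steps after $h$. By Lemma 6(c), those with index $j$ number at most $\exp(O(n^{3/2}L^2/\gamma_j))$. Condition on the later steps and apply (4) with $\lambda=\theta/\gamma_j$. By the choice of $\Gamma$, a union bound gives $\Pr(Z(x,\ell)>z)\le e^{-z}$, and hence $\mathbb Ee^{Z(x,\ell)/2}\le2$.

Under this conditioning the variables at step $h$ are independent, because they use disjoint blocks of data. Integrating out steps $1,2,\dots,H$ in turn gives
$$\mathbb E\exp\Big(\tfrac12\sum_{x,\ell}Z(x,\ell)\Big)\le2^{DI}.$$
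Except with probability $e^{-L}$, every chain therefore has $\sum Z\le2DI\ln(2D)+2L\lesssim DL^2$.

The total failure probability is $O(DmTe^{-L})$, which is at most $\delta/T$. ∎

From now on we work on this event.

### B.2 Admissibility of Certificates

**Lemma 2 (Enough data).** Every list entry used in a phase has been revealed before that phase begins.

*Proof.* Suppose this holds for all earlier phases. Let $x$ be stocked, and let $\omega$ be the sum of $w_t(x)$ over their rehearsals. By (E1), $\omega\ge(U_0(x)-L)/2\ge U_0(x)/4$.

The policy of rehearsal $t$ visits $x$ in a real episode with probability at least $w_t(x)$. With or without dilution, the visit probabilities of the real episodes so far therefore sum to at least $36\omega$. By (E1), there have been at least $18\omega-L\ge4U_0(x)$ real visits. Both lists have at least $2U_0(x)$ revealed entries, which covers everything the phase can use. ∎

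**Lemma 3 (Valid certificates).** In every phase, $\mathcal I$ contains $\rho(\bar\pi)$ and $\rho^\star$.

*Proof.* For the upper endpoint, fix a bet and give $\varphi(W)$ the value 1 at $\star$. Elsewhere it is at most $1/2$. If $b(x)<1$, then (E2) gives
$$\tilde P\varphi(W_{h+1})\ge\hat P\varphi(W_{h+1})+b(x)/2\ge\varphi(PW_{h+1}).$$
If $b(x)=1$, the outer inequality is immediate.

Average over the action of $\pi^\star$ and use the convexity of $\varphi$. This shows that $\varphi(W_h(z_h))$ is a submartingale when $\pi^\star$ is run in $\tilde P$. Its initial value is at least $W_1=\eta F^{\pi^\star}\phi-\eta^2F^{\pi^\star}\phi^2$. Its final value is either 1, at $\star$, or
$$\varphi\big(\eta\phi(Y)-\eta^2\phi(Y)^2\big)\le\eta\phi(Y).$$
Thus $F^{\pi^\star}$ is feasible in (2), and $\Phi(F)\ge\rho^\star$.

For the lower endpoint, the first part of (E3) and Lemma 7 give $\Phi(G^\circ)-\Phi(\bar G)\le40\sqrt{n\Lambda/N}$. At most one outcome is missing, so (1) gives
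$$|\Phi(\hat G)-\Phi(G^\circ)|\le\min\{1,n/N\}\le\sqrt{n\Lambda/N}.\tag{6}$$
The lower endpoint is therefore at most $\Phi(\bar G)=\rho(\bar\pi)$. ∎

### B.3 Bounding the Widths of Certificates

The main step is to show that the bets cannot expect to earn much against the planner's response.

**Lemma 4 (One rehearsal).** Every rehearsal satisfies $\kappa_t\lesssim\chi_t+\Omega_t$, where
$$\Omega_t=L^2\sum_{x\text{ stocked}}w_t(x)\,\frac{\Gamma+Z(x,\ell(x))}{2^{\ell(x)}}.$$

*Proof.* Let $u$, $q$ and $u_0,\dots,u_J$ be the functions of Lemma 6 for this rehearsal. Write $V=V^J$ and $R^j=V-V^j$, so that $0\le R^j\lesssim\gamma_j$. All expectations refer to the rehearsed policy in the true MDP. Let $\tau$ be the first step at a blocked triple, or $H+1$ if there is none.

Each of $V,R^0,\dots,R^J$ is a sum of increments. Replacing $\hat P$ by $\tilde P$ changes its expectation by $O(b(x))$. By (E4), each such function $f$ satisfies, for $h<\tau$,
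$$|(\tilde P-P)f_{h+1}|\le e_h:=\sum_{j=0}^J\frac\theta{\gamma_j}\operatorname{Var}_P(f^j_{h+1})+CL^2\,\frac{\Gamma+Z(x_h,\ell(x_h))}{2^{\ell(x_h)}},\tag{7}$$
with an absolute constant $C$. Put
$$\mathcal E=\mathbb E\sum_{h<\tau}e_h,\qquad\mathcal B=\mathbb E\,q(Y)+\chi_t+\mathcal E.$$

We bound the variances in (7) in terms of $\mathcal B$. For any $f$, telescoping gives
$$\mathcal V(f):=\mathbb E\sum_{h<\tau}\operatorname{Var}_Pf_{h+1}=\mathbb Ef_\tau^2-f_1^2+\mathbb E\sum_{h<\tau}\big(f_h^2-(Pf_{h+1})^2\big).\tag{8}$$

For $f=V$, we have $|V|\le1$, and $V_h=\tilde PV_{h+1}$ at the chosen action. The terminal values satisfy $u_J^2\lesssim q$, by Lemma 6(a) and $u^2\le q\le1$. Hence (7) and (8) give $\mathcal V(V)\lesssim\mathcal B$.

For $f=R^j$, the chosen action is optimal for $V$ and is also available to $V^j$. Consequently,
$$R^j_h\le\tilde PR^j_{h+1}\le PR^j_{h+1}+e_h.$$
Because $R^j$ is nonnegative, this one-sided inequality implies
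$$(R^j_h)^2-(PR^j_{h+1})^2\le e_h\,(R^j_h+PR^j_{h+1})\lesssim\gamma_je_h.$$
This is why the ladder must approximate from below. Lemma 6(b) also gives $\mathbb E(R^j_\tau)^2\lesssim\gamma_j(\mathbb Eq(Y)+\chi_t)$. Thus $\mathcal V(R^j)\lesssim\gamma_j\mathcal B$.

Since $f^0=V-R^0$ and $f^j=R^{j-1}-R^j$, we obtain $\mathcal V(f^j)\lesssim\gamma_j\mathcal B$ for every $j$, with a constant independent of $\theta$. Summing (7) gives
$$\mathcal E\le O\big(\theta(J+1)\big)\,\mathcal B+C\Omega_t.$$
As $J\lesssim L$, the choice of $\theta$ makes the coefficient of $\mathcal B$ at most $1/3$. Rearranging,
$$\mathcal E\le\tfrac12\mathbb Eq(Y)+\tfrac12\chi_t+\tfrac32C\Omega_t.\tag{9}$$

It remains to relate $\mathcal E$ to the bets. Average (2) over $p$ and use $u_J\ge u$. Then telescope $V$ using (7). These two steps give
$$\mathbb E_p[\eta F\phi-\eta^2F\phi^2]\ \le\ V_1\ \le\ \mathbb Eu_J(Y)+2\chi_t+\mathcal E.$$
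Since $u_J\le u+q/2$,
$$\kappa_t=\mathbb E_p[\eta F\phi-\eta^2F\phi^2]-\mathbb E[u(Y)+q(Y)]\le2\chi_t+\mathcal E-\tfrac12\mathbb Eq(Y).$$
Inequality (9) completes the proof. ∎

**Lemma 5 (One epoch).** If $c_2$ is large enough, then $\sum_{\text{phases}}N|\mathcal I|^2\le C_T$.

*Proof.* Put $v(y)=F\phi^2+\phi(y)^2+1/n\le3$. Since $(F\phi-\phi(y))^2\le2v(y)$ and $\eta\le1/8$, we have $\xi(y)^2\le5\eta^2v(y)$. Using $\ln(1+\xi)\ge\xi-\xi^2$ in (E3) gives, for every bet,
$$\eta(F-G^\circ)\phi\le6\eta^2v_\phi(F,G^\circ)+\frac{\Lambda+\sum_t[\kappa_t]_+}N.$$
By Lemma 7 and (6), each phase satisfies
$$N|\mathcal I|^2\lesssim n\Big(\Lambda+\sum_t[\kappa_t]_+\Big).\tag{10}$$

A triple can end at most $2L$ phases while it is unstocked. After that, its counter doubles whenever it ends a phase. There are therefore $O(DL)$ phases, and (E1) gives $\sum_t\chi_t\lesssim DL$ over the epoch.

At the end of a phase in which $x$ has level $\ell$, its counter is at most $2^{\ell+2}$, and $2L\le2^{\ell+1}$. By (E1), the sum of $w_t(x)$ over all such phases is at most $10\cdot2^\ell$. Summing Lemma 4 over the epoch gives
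$$\sum_t[\kappa_t]_+\lesssim DL+L^2\sum_{x,\ell}\big(\Gamma+Z(x,\ell)\big)\lesssim Dn^{3/2}L^5.$$
Now sum (10) over the phases. ∎

### B.4 Proof of Theorem 1

The good events of all epochs hold together with probability at least $1-\delta$. Undiluted certificates are valid by Lemma 3. Dilution changes the outcome law of $\pi'$ by at most $\alpha$ in total variation. By (1), it changes the score by at most $\beta_T$, so diluted certificates are valid too.

Fix $\epsilon\in(0,1)$ and an epoch. By Lemma 5, at most $36C_T/\epsilon^2$ undiluted episodes have width above $\epsilon$. There are none unless $n\beta_T>\epsilon^2$.

The previous epoch ran $T/4$ rehearsals, so Lemma 5 gives $|\mathcal I'|\le2\beta_T$. Diluted certificates thus have width at most $3\beta_T$. The diluted phases contain at most $C_T/(n\beta_T)$ rehearsals, so they last at most $37C_T/\beta_T^2$ episodes. These episodes can have width above $\epsilon$ only if $3\beta_T>\epsilon$, in which case there are $O(C_T/\epsilon^2)$ of them.

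Every epoch therefore contributes $O(C_T/\epsilon^2)$ mistakes, and it contributes none unless $T<9n^2C_T/\epsilon^4$. This inequality forces both $\ln T$ and $L$ to be $O(\ln(2Dmn/(\epsilon\delta)))$. Summing over the contributing epochs proves the theorem. ∎

### B.5 Technical Lemmas

We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). For $k$ i.i.d. variables in an interval of length $b$, with empirical variance $\hat V$, it states that
$$|\bar X-\mathbb EX|\le\sqrt{2\hat VL/k}+3bL/k$$
with probability at least $1-3e^{-L}$.

**Lemma 6 (Ladders).** For a distribution $p$ over bets, put
$$u=\mathbb E_p[\eta\phi],\qquad q=\mathbb E_p[\eta^2(\phi^2+1/n)].$$
One can assign to each $p$ functions $u_0\le\dots\le u_J$ on $\mathcal Y$, with $J\lesssim L$, such that:

**(a)** $u\le u_J\le u+q/2$;

**(b)** $u_J-u_j\lesssim\gamma_j$ and $(u_J-u_j)^2\lesssim\gamma_jq$;

**(c)** as $p$ varies, $(u_0,\dots,u_j)$ takes at most $\exp(O(n^{3/2}L^2/\gamma_j))$ values.

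*Proof.* Let $\sigma=n^{-1/2}$, and let $\bar\eta$ be the smallest power of two with $\bar\eta^2\ge\mathbb E_p\eta^2$. It is one of the stakes, and
$$\bar\eta^2\sigma^2/4\le q\le2\bar\eta^2.\tag{11}$$

Define a random function $X$ as follows. Select the bet $(\phi,\eta)$ with probability $p(\phi,\eta)\max\{\eta,\bar\eta\}/(2\bar\eta)$, and set
$$X=\frac{2\bar\eta}{\max\{\eta,\bar\eta\}}\Big(\eta\phi+\tfrac12\eta^2(\phi^2+\sigma^2)\Big).$$
These probabilities sum to at most one. With the remaining probability, set $X=0$. Pointwise on $\mathcal Y$,
$$\mathbb EX=u+q/2,\qquad|X|\le4\bar\eta,\qquad\mathbb EX^2\le6q.$$

Let $J$ be the least integer with $\gamma_J\le c_0\bar\eta^2\sigma$, where $c_0$ is a small absolute constant. Then $J\lesssim\ln(nT)$. Draw independent copies of $X$. With bars denoting averages of the first $k_j=2^j\lceil L/\sigma\rceil$ copies, define
$$l_j=\bar X-\sqrt{2\overline{X^2}L/k_j}-24\bar\eta L/k_j.$$

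Apply the empirical Bernstein inequality to $X$, and the first inequality of (5) to $X^2/(16\bar\eta^2)$. The failure probability over all outcomes and all $j\le J$ is at most $4m(J+1)e^{-L}<1$. Since $L/k_j\le\sigma\gamma_j$, some draw satisfies
$$0\le u+q/2-l_j\lesssim\sqrt{q\sigma\gamma_j}+\bar\eta\sigma\gamma_j\qquad\text{for all }j\le J,\tag{12}$$
with a constant independent of $c_0$. Fix such a draw and set $u_j=\max_{i\le j}l_i$.

By (11), the right side of (12) at $j=J$ is $O(\sqrt{c_0}\,q)$. For small $c_0$, this proves (a).

Again by (11), the square of the right side is $O(\gamma_jq)$. The right side itself is $O(\bar\eta\sqrt{\sigma\gamma_j})$, which is $O(\gamma_j)$ because $\bar\eta^2\sigma\le2\gamma_j/c_0$. This proves (b).

Finally, $(u_0,\dots,u_j)$ is determined by $\bar\eta$ and the first $k_j$ selections. Each selection has $e^{O(nL)}$ possible values, which proves (c). ∎

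**Lemma 7 (From bets to scores).** Let $\kappa\ge1/T$. If
$$\eta(F-G)\phi\le6\eta^2v_\phi(F,G)+\kappa\qquad\text{for all bets},$$
then $\Phi(F)-\Phi(G)\le40\sqrt{n\kappa}$.

*Proof.* The claim is trivial if $\kappa>1/(64n)$. Otherwise, $v=v_\phi(F,G)\in[1/n,3]$ gives $\sqrt{\kappa/v}\in[1/(2T),1/8]$. Some stake therefore lies between half of this number and the number itself. That stake yields $(F-G)\phi\le8\sqrt{\kappa v}$. Apply Proposition 1. ∎

## C Proof of the Lower Bound, Theorem 2

### C.1 The MDPs and the Audit

Let $K=\lfloor\min\{S/4,\,c_3n^{3/2}\}\rfloor$, where $c_3$ is a small absolute constant. There are $2K$ absorbing states $(i,\omega)\in[K]\times\{\pm1\}$. The remaining states, at least $S/2$ of them, are *waiting states*.

During the first $\lceil\log_2S\rceil$ steps, deterministic binary choices let the agent reach any waiting state. At later steps up to $H-1$, action 1 stays in place and every other action is an *arm*. Arm $x=(s,a,h)$ has a bias vector $b^x\in[-1,1]^K$. It leads to $(i,\omega)$, where $i$ is uniform and $\mathbb E[\omega\mid i]=b^x_i$. At step $H-1$, action 1 does the same with bias zero. There are $D'\ge SAH/8$ arms.

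The parity of the action at step $H$ is a guess $\hat\omega\in\{\pm1\}$. The outcome is $(i,\omega,\hat\omega)$, so $m=4K\le S$.

Split the $n$ audited outcomes into two groups of sizes $n_1,n_2\ge n/3$, with $n_1$ odd. The audit equals 1 exactly when both of these conditions hold:

- in the first group, a majority of the guesses satisfy $\hat\omega=\omega$;
- in the second group there is no *conflict*, meaning two outcomes with the same $i$ and opposite guesses.

If $\mathbb E[\omega\hat\omega]=t$, let $M(t)$ be the probability of the first condition. Then $M(0)=1/2$ and
$$M'(t)=\frac{n_1}2\binom{n_1-1}{(n_1-1)/2}\Big(\frac{1-t^2}4\Big)^{(n_1-1)/2}.$$
Thus $0\le M'\lesssim\sqrt n$ everywhere, and $M'\gtrsim\sqrt n$ on $[0,n^{-1/2}]$.

Write $\|b\|=\frac1K\sum_i|b_i|$.

**Lemma 8.** If $\pi$ pulls arm $x$ with probability $\lambda_x$, then $\rho(\pi)\le M(\|\sum_x\lambda_xb^x\|)$. Moreover, $\rho^\star=M(\max_x\|b^x\|)$.

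*Proof.* Put $b=\sum_x\lambda_xb^x$, $z_i=\Pr(\hat\omega=1\mid i)$ and $\zeta=\frac1K\sum_iz_i(1-z_i)$. Comparing the guess with its most likely value for each $i$ gives
$$\mathbb E[\omega\hat\omega]\le\|b\|+\frac2K\sum_i\min\{z_i,1-z_i\}\le\|b\|+4\zeta.$$

Let $Q$ count the conflicting pairs in the second group. Its mean is $\mu=\binom{n_2}2\,2\zeta/K$. Disjoint pairs are independent. Given that one pair conflicts, an overlapping pair conflicts with probability at most $1/K$. Hence $\mathbb EQ^2\le\mu^2+\mu(1+2n/K)$.

Using $\Pr(Q>0)\ge\mu^2/\mathbb EQ^2$ and the independence of the two groups, we get absolute constants $c',C'>0$ with
$$\rho(\pi)\le\frac{M(\|b\|)+C'\sqrt n\,\zeta}{1+c'n^2\zeta/(K+n)}.$$
For small $c_3$ and large $n$, we have $c'n^2/(K+n)\ge2C'\sqrt n$. Since $M(\|b\|)\ge1/2$, the ratio is then at most $M(\|b\|)$.

Pulling arm $x$ and guessing the sign of $b^x_i$ causes no conflicts and achieves $M(\|b^x\|)$. The formula for $\rho^\star$ follows from the triangle inequality. ∎

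### C.2 Two Indistinguishable Priors

We use Cai and Low (2011, Lemma 1), together with Bernstein's bound on the polynomial approximation of $|t|$ stated there. For every even $d\ge2$, these give two distributions on $[-1,1]$ whose first $d$ moments agree and whose mean absolute values differ by $\Omega(1/d)$.

Take the smallest even $d$ with $2^d\ge40K$. Scale both distributions by $\beta=C_4d\epsilon/\sqrt n$, where $C_4$ is a large absolute constant. The assumption on $\epsilon$ ensures $\beta\le n^{-1/2}$.

Drawing $K$ coordinates independently gives two priors on $b$. Denote their means of $\|b\|$ by $\mu_0$ and $\mu_0+3\Delta$, where $\Delta\gtrsim\beta/d$. For large $K$, Chebyshev's inequality shows that $\|b\|$ is within $\Delta$ of its mean with probability at least $39/40$. Let $\nu_0$ and $\nu_1$ be the priors conditioned on these events.

**Lemma 9.** If $N\le K/(4\beta^2)$, the laws of $N$ samples from one arm under $\nu_0$ and $\nu_1$ are within $1/8$ in total variation.

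*Proof.* First consider the unconditioned priors, and condition on the sampled indices. Suppose index $i$ occurs $N_i$ times. Given $b_i$, its signs have density $\prod_t(1+b_i\omega_t)$ relative to the uniform law.

Expand this product in orthonormal monomials and average over each prior. All terms of degree at most $d$ agree. The total variation distance for index $i$ is therefore at most
$$\Big(\sum_{k>d}\binom{N_i}k\beta^{2k}\Big)^{1/2}.$$
Since $\mathbb E\binom{N_i}k\le(N/K)^k$, the mean of this quantity is at most $(\sum_{k>d}4^{-k})^{1/2}\le2^{-d}$.

The signs of different indices are conditionally independent, so the total distance is at most $K2^{-d}\le1/40$. Conditioning the two priors adds at most $2/40$. ∎

### C.3 Counting Mistakes

Under $\mathbb P_0$, draw every arm independently from $\nu_0$. Under $\mathbb P_x$, draw arm $x$ from $\nu_1$ instead.

Under $\mathbb P_x$, the norm $\|b^x\|$ exceeds that of every other bias by at least $\Delta$. By Lemma 8, a policy that pulls $x$ with probability at most $1/2$ has suboptimality at least
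$$M(\|b^x\|)-M(\|b^x\|-\Delta/2)\gtrsim\sqrt n\,\Delta\gtrsim C_4\epsilon.$$
This exceeds $\epsilon$ when $C_4$ is large.

We may take $R$ to be a positive integer. Consider the first $2R$ episodes. Let $\Sigma_x$ be the sum of their policies' probabilities of pulling $x$, and let $N_x$ be the number of actual pulls. The assumed mistake bound gives $\mathbb P_x(\Sigma_x<R/2)\le1/8$ for every arm.

Under $\mathbb P_0$, some arm has $\mathbb E\Sigma_x=\mathbb EN_x\le2R/D'$. For this arm, consider the event
$$\mathcal A=\{\Sigma_x<R/2,\ N_x\le8R/D'\}.$$
Markov's inequality gives $\mathbb P_0(\mathcal A)\ge1-4/D'-1/4\ge1/2$, whereas $\mathbb P_x(\mathcal A)\le1/8$.

The event $\mathcal A$ is determined by the first $\lfloor8R/D'\rfloor$ samples of arm $x$, together with independent randomness that has the same law under both measures. Lemma 9 therefore forces $8R/D'>K/(4\beta^2)$. Since $d\lesssim\ln n$,
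$$R\gtrsim\frac{SAH\,K}{\beta^2}\gtrsim\frac{SAH\;n\min\{S,n^{3/2}\}}{\epsilon^2\ln^2n}.\qquad∎$$
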